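\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\tht}{\widetilde{\theta}}
\newcommand{\St}{\widetilde{\Sigma}}
\newcommand{\tod}{\xrightarrow{\mathcal D}}

\title{A Short Derivation of the Level and Power of\\
$S$-Divergence Tests for Composite Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ghosh and Basu on
the limit law and power of the $S$-divergence test of a composite
hypothesis under contaminated local alternatives. The null distribution
and the influence functions come from the same argument. The proof uses
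the ordinary central limit theorem for the uncontaminated sample, three
mean value identities and one expansion of the divergence. It also shows
that, when nuisance parameters are present, the drift in the original
statement must be replaced by its projection. The normal model
illustrates this correction.
\end{abstract}

\section{Introduction}

A composite hypothesis can be tested by fitting the model with and without
the null restrictions and measuring the divergence between the two fitted
densities. If the fits are robust, the test can be expected to resist
outliers better than the likelihood ratio test. To quantify this, one
computes its limiting power when the parameter is at distance of order
$n^{-1/2}$ from the null and a fraction of the same order of the data is
contaminated (Heritier and Ronchetti, 1994; Toma and Broniatowski, 2011).

Basu et al.\ (2018) studied such tests, without contamination, for the
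density power divergence (DPD) of Basu et al.\ (1998). Ghosh et al.\ (2015)
treated the larger family of $S$-divergences under contamination, for a
simple null. The composite case is the main result, Theorem 4.1, of Ghosh
and Basu (2016), and it contains their null distribution, Theorem
3.1.\footnote{We refer throughout to the arXiv version of April 2015. We
have not seen its online supplement, and take the definitions deferred to
it from Basu et al.\ (2018), Ghosh et al.\ (2015) and Ghosh and Basu
(2018).} The most detailed argument we know for a result of this form is in
Ghosh and Basu (2018), for the DPD and non-homogeneous data. There the
divergence, its gradients and its Hessian blocks are expanded in turn,
first around the values of the two estimating functionals at the
contaminated distribution and then around the null parameter. The limit
laws of both estimators, their influence functions and a chi-square series
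are imported from earlier work.

The proof in this paper expands the divergence once and imports none of
these results. It has two main steps. First, the contaminated sample need
not be contiguous to a null sample, so we work with the clean observations
and the contamination indicators, whose joint laws at the two parameter
values are contiguous. Contamination then just adds a constant to the
normalized score. Second, three mean value identities express the
difference of the two estimators as a matrix times that score. No separate
limit theory for the restricted estimator is needed, and the same
identities give the influence functions.

The individual tools are classical. Contamination indicators come from the
gross error model (Huber, 1964) and are used on shrinking neighborhoods by
Ruckdeschel (2010). The change of measure is Le Cam's third lemma (van der
Vaart, 1998, Chapter 6), whose short proof we include. Linearization of the
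Lagrange equations, and the resulting projection, go back to Aitchison and
Silvey (1958); see also Newey and McFadden (1994, Section 9). The series is
that of Ruben (1962) and Kotz et al.\ (1967). Our contribution is to
combine these tools into a short complete proof.

Sections 2--4 contain the statements, and Remark \ref{rem:printed} explains
the one correction that the original formula needs. Section 5 gives
examples. The proofs are collected in the Appendix.

\section{The Unrestricted and Restricted Minimum DPD Estimators}

\subsection{Definitions and Estimating Equations}

Let $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ be a family of
densities, with distributions $F_\theta$ and scores
$u_\theta=\nabla\log f_\theta$. The null set is
$\Theta_0=\{\theta:h(\theta)=0\}$, where $h$ takes values in $\mathbb R^r$,
$1\le r\le p$, and the $p\times r$ matrix
$H(\theta)=\partial h^T/\partial\theta$ is continuous and of rank $r$. Fix
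$\theta_0\in\Theta_0$ in the interior of $\Theta$. For $\beta>0$ put
\[
m_\theta(x)=\frac1{1+\beta}\int f_\theta^{1+\beta}-\frac1\beta f_\theta^\beta(x),
\qquad
\psi_\theta=-\nabla m_\theta=u_\theta f_\theta^\beta-\int u_\theta f_\theta^{1+\beta}.
\]
For $\beta=0$ put $m_\theta=-\log f_\theta$ and $\psi_\theta=u_\theta$. An
omitted parameter is always $\theta_0$, and $E\varphi=\int\varphi f$ for a
function $\varphi$ of one observation.

Ghosh and Basu (2016) assume conditions A--D of Lehmann (1983, p.~429) and
(D1)--(D5) of Basu et al.\ (2011, p.~304). We need only the following parts
of them, on a closed ball $N$ centered at $\theta_0$.
\begin{itemize}
\item[(C1)] The densities have a common support, and $f_\theta(x)$ is three
times continuously differentiable in $\theta$ for almost every $x$.
\item[(C2)] $Eu=0$, and $\mathcal I=Euu^T=-E\nabla u$ is finite and
positive definite.
\item[(C3)] $\int f_\theta^{1+\beta}$ can be differentiated three times
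under the integral sign.
\item[(C4)] The third derivatives of $\log f_\theta(x)$ and $m_\theta(x)$
have norm at most $M(x)$ on $N$, where $EM<\infty$.
\end{itemize}
As in the original statement, the matrices $J=\int uu^Tf^{1+\beta}$ and
$V=E\psi\psi^T$ are understood to be finite. The definition of $\psi$,
(C2) and the product rule in (C3) give
\begin{equation}\label{eq:moments}
E\psi=0,\qquad E\psi u^T=J,\qquad E\nabla\psi=-J .
\end{equation}
The matrix $J$ is positive definite because $\mathcal I$ is. So is $V$: if
$a^TVa=0$, then $a^Tu=cf^{-\beta}$ almost surely for a constant $c$, and
$Eu=0$ forces $c=0$ and hence $a=0$.

The contamination point $y$ may be any point at which $f_\theta^\beta(y)$,
or $\log f_\theta(y)$ if $\beta=0$, has the smoothness in (C1). We may
assume that the bound on $m_\theta$ in (C4) holds at $y$ with
$M(y)<\infty$, since for almost every $x$ the difference
$m_\theta(y)-m_\theta(x)$ has continuous third derivatives on the compact
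set $N$. At the exceptional points of (C1) we put $M=\infty$.

Given distributions $G_n$, usually empirical, write
$\Psi_n(\theta)=\int\psi_\theta\,dG_n$. The unrestricted and restricted
minimum DPD estimators solve
\begin{equation}\label{eq:est}
\Psi_n(\thh)=0,\qquad \Psi_n(\tht)=H(\tht)\kappa,\qquad h(\tht)=0,
\end{equation}
where $\kappa\in\mathbb R^r$ is a Lagrange multiplier. As usual under local
conditions, the estimators are taken to be \emph{consistent roots}: they
satisfy \eqref{eq:est} with probability tending to one and converge in
probability to $\theta_0$. This covers the global minimizers whenever those
are consistent.

\subsection{Linearization of the Estimators}

Let
\[
\Pi=J^{-1}H(H^TJ^{-1}H)^{-1}H^T .
\]
This is a projection of rank $r$, and its kernel is the tangent space of
$\Theta_0$ at $\theta_0$.

\begin{lemma}\label{lem:lin}
Assume (C1)--(C4). Let $G_n$ be distributions, random or not, such that
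\begin{equation}\label{eq:hyp}
\int\psi\,dG_n\to0,\qquad \int\nabla\psi\,dG_n\to-J,\qquad \int M\,dG_n\to EM
\end{equation}
in probability. Then consistent roots exist, and all consistent roots
satisfy
\[
\thh-\theta_0=\{J^{-1}+o_P(1)\}\Psi_n(\theta_0),\qquad
\thh-\tht=\{\Pi+o_P(1)\}(\thh-\theta_0).
\]
\end{lemma}

\subsection{The Score under Contaminated Local Alternatives}

For $\Delta\in\mathbb R^p$, $\epsilon\ge0$ and large $n$, let
\[
\theta_n=\theta_0+\frac{\Delta}{\sqrt n},\qquad
F^P_{n,\epsilon,y}=\Big(1-\frac\epsilon{\sqrt n}\Big)F_{\theta_n}
+\frac\epsilon{\sqrt n}\wedge_y ,
\]
where $\wedge_y$ is the unit mass at $y$.

\begin{lemma}\label{lem:score}
Assume (C1)--(C4), and let $G_n$ be the empirical distribution of $n$
independent observations from $F^P_{n,\epsilon,y}$. Then \eqref{eq:hyp}
holds, and
\[
\sqrt n\,\Psi_n(\theta_0)\tod N_p\big(J\Delta+\epsilon\psi(y),\,V\big).
\]
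\end{lemma}

\section{The $S$-Divergence Test and its Null Distribution}

For $\gamma\in[0,1]$ and $\lambda\in\mathbb R$, put $A=1+\lambda(1-\gamma)$
and $B=1+\gamma-A$. The $S$-divergence is
\[
S_{(\gamma,\lambda)}(g_1,g_2)=\int\Big\{\frac1A g_2^{1+\gamma}
-\frac{1+\gamma}{AB}g_2^Bg_1^A+\frac1B g_1^{1+\gamma}\Big\},
\]
with the integrand defined by continuity when $AB=0$. The statistic for
testing $\theta\in\Theta_0$ is
\[
T_n=2n\,s(\thh,\tht),\qquad\text{where }
s(\theta,\eta)=S_{(\gamma,\lambda)}(f_\theta,f_\eta).
\]
Ghosh and Basu (2016) differentiate $s$ twice without listing this as a
hypothesis. We make it explicit, and need it at one point only.
\begin{itemize}
\item[(S)] The function $s$ is twice differentiable at
$(\theta_0,\theta_0)$, and its Hessian $A_\gamma$ in the first argument can
be computed there under the integral sign.
\end{itemize}
Conditions (C1)--(C4) do not involve $(\gamma,\lambda)$, and Section
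\ref{sec:further} shows that the theorem fails if (S) is simply omitted.

As a function of $g_1$, the integrand above vanishes at $g_2$ and has
derivative $(1+\gamma)g_1^{A-1}(g_1^B-g_2^B)/B$, where the last quotient
means $\log(g_1/g_2)$ if $B=0$. This derivative has the sign of $g_1-g_2$,
so $s\ge0$. A second differentiation gives
\[
A_\gamma=(1+\gamma)\int uu^Tf^{1+\gamma},
\]
which is positive definite and free of $\lambda$. Finally, with
$P_\beta=J^{-1}-\Pi J^{-1}$, let
\[
\St=(J^{-1}-P_\beta)V(J^{-1}-P_\beta)=\Pi J^{-1}VJ^{-1}\Pi^T .
\]

\begin{theorem}\label{thm:null}
Assume (C1)--(C4) and (S). The matrix $A_\gamma\St$ has exactly $r$ nonzero
eigenvalues $\zeta_1,\dots,\zeta_r$, all positive, and $r$ is also the rank
of $V(J^{-1}-P_\beta)A_\gamma(J^{-1}-P_\beta)V$. Under $F_{\theta_0}$ we
have $T_n\tod\sum_{i=1}^r\zeta_iZ_i^2$, with $Z_1,\dots,Z_r$ independent
$N(0,1)$.
\end{theorem}

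We write $t_\alpha$ for the $(1-\alpha)$ quantile of this limit and
$\zeta_{(1)}=\min_i\zeta_i$.

\section{Robustness of the Test}

\subsection{Influence Functions of the Estimators}

Let $U_\beta$ and $\widetilde U_\beta$ be the unrestricted and restricted
minimum DPD functionals. At $(1-t)F_{\theta_0}+t\wedge_y$ they are roots of
\eqref{eq:est} that tend to $\theta_0$ as $t\downarrow0$. Along any
sequence $t_n\downarrow0$ these distributions satisfy \eqref{eq:hyp}, with
$\Psi_n(\theta_0)=t_n\psi(y)$. Lemma \ref{lem:lin} therefore shows that
both influence functions exist, that
$IF(y;U_\beta,F_{\theta_0})=J^{-1}\psi(y)$, and that
\begin{equation}\label{eq:D}
D(y):=IF(y;U_\beta,F_{\theta_0})-IF(y;\widetilde U_\beta,F_{\theta_0})
=\Pi J^{-1}\psi(y).
\end{equation}

\subsection{Level and Power under Contamination}

Let $e_1,\dots,e_r$ be orthonormal eigenvectors of
$\St^{1/2}A_\gamma\St^{1/2}$ for the eigenvalues $\zeta_1,\dots,\zeta_r$,
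and let $\St^{-1/2}$ be the Moore--Penrose inverse of $\St^{1/2}$. For
$d\in\mathbb R^p$ put $w_i=e_i^T\St^{-1/2}d$ and $a_i=\zeta_{(1)}/\zeta_i$,
and define
\[
C_v(d)=\frac{E(Q^v)}{v!}\prod_{i=1}^r a_i^{1/2}e^{-w_i^2/2},\qquad
Q=\frac12\sum_{i=1}^r\big(\sqrt{1-a_i}\,Z_i+\sqrt{a_i}\,w_i\big)^2 .
\]
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Assume (C1)--(C4) and (S). Let $\Delta\in\mathbb R^p$, $\epsilon\ge0$ and
$\Delta^*=\Pi\Delta+\epsilon D(y)$. Under $F^P_{n,\epsilon,y}$ consistent
roots exist, and for any choice of them the following hold.
\begin{itemize}
\item[(i)] $T_n\tod W^TA_\gamma W$, where $W\sim N_p(\Delta^*,\St)$. The
limit has the law of $\sum_{i=1}^r\zeta_i(Z_i+w_i)^2$ with
$w_i=e_i^T\St^{-1/2}\Delta^*$, a linear combination of independent
non-central chi-square variables $\chi^2_{1,w_i^2}$.
\item[(ii)] The asymptotic power is
\[
\widetilde P(\Delta,\epsilon):=\lim_{n\to\infty}P(T_n>t_\alpha)
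=\sum_{v=0}^\infty C_v(\Delta^*)\,
P\big(\chi^2_{r+2v}>t_\alpha/\zeta_{(1)}\big).
\]
\end{itemize}
\end{theorem}

The case $\epsilon=0$ gives the local power, which for $\lambda=0$ is the
subject of Theorem 9 of Basu et al.\ (2018). The case $\Delta=0$ gives the
contaminated level. Differentiation gives the power and level influence
functions considered in Theorem 4.4 of Ghosh and Basu (2016).

\begin{corollary}\label{cor:pif}
Under the same conditions,
\[
\frac{\partial}{\partial\epsilon}\widetilde P(\Delta,\epsilon)\Big|_{\epsilon=0}
=D(y)^T\sum_{v=0}^\infty\nabla C_v(\Pi\Delta)\,
P\big(\chi^2_{r+2v}>t_\alpha/\zeta_{(1)}\big).
\]
This is bounded in $y$ whenever $D$ is, and it is zero for $\Delta=0$.
\end{corollary}

\begin{remark}\label{rem:printed}
The original Theorem 4.1 has $\Delta$ in place of $\Pi\Delta$, and it
assumes that $\theta_n\notin\Theta_0$ for every $\Delta\ne0$. Read
literally, that assumption forces $\Theta_0=\{\theta_0\}$. Then $r=p$,
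$\Pi$ is the identity, and the two statements coincide. They also coincide
whenever $\Pi\Delta=\Delta$, in particular for the level. For $r<p$ the
formula without $\Pi$ is false in general, as Section 5 shows. The reason
is that the restricted estimator follows the tangential part
$\Delta-\Pi\Delta$ of the drift, which therefore cancels in $\thh-\tht$.
Also, $\St$ is singular for $r<p$, which is why a generalized inverse
appears.
\end{remark}

\section{Example: The Normal Mean with Unknown Variance}

Take the model $N(\mu,\sigma^2)$ with $\theta=(\mu,\sigma)$,
$h(\theta)=\mu-\mu_0$ and $\theta_0=(\mu_0,\sigma_0)$. By symmetry $J$, $V$
and $A_\gamma$ are diagonal, so $\Pi=\mathrm{diag}(1,0)$. Put
$\upsilon_\beta=(1+\beta)^3(1+2\beta)^{-3/2}\sigma_0^2$. Theorem
\ref{thm:main} gives $T_n\tod\zeta_1\chi^2_{1,w_1^2}$, where
\[
\zeta_1=\frac{\upsilon_\beta}{(2\pi)^{\gamma/2}\sqrt{1+\gamma}\,\sigma_0^{\gamma+2}},
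\qquad
w_1^2=\frac1{\upsilon_\beta}\Big[\Delta_1+\epsilon(1+\beta)^{3/2}(y-\mu_0)
e^{-\beta(y-\mu_0)^2/(2\sigma_0^2)}\Big]^2 .
\]
For $\beta=\gamma=\lambda=\epsilon=0$ this can be checked directly. Then
$T_n=n\log\{1+\tau_n^2/(n-1)\}$, where $\tau_n$ is Student's statistic, so
the limit is $\chi^2_{1,\Delta_1^2/\sigma_0^2}$. The formula without $\Pi$
would add the constant $2\Delta_2^2/\sigma_0^2$ to it.

\subsection{Two Further Examples}\label{sec:further}

The projection is still needed if the original assumption is read as saying
that, for each $\Delta\ne0$, $\theta_n\notin\Theta_0$ for all large $n$.
This holds at the origin for the bivariate normal model with identity
covariance, mean $(\mu_1,\mu_2)$ and $h=\mu_2-\mu_1^2$. Take
$\beta=\gamma=\lambda=\epsilon=0$ and $\Delta=(1,0)^T$. Then
$T_n=n\,\mathrm{dist}(\bar X,\Theta_0)^2\le n(\bar X_2-\bar X_1^2)^2$, and
the right side tends in law to $\chi_1^2$. The formula without $\Pi$ would
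give the limit $1+\chi_1^2$.

To see that (S) cannot be omitted, take
$f_\theta(x)\propto\exp\{-e^{(x-\theta)^2}\}$, $\Theta_0=\{0\}$,
$\beta=\gamma=0$ and $\lambda=1$. This location family satisfies the
conditions of Lehmann and of Basu et al. However,
$2s(\theta,0)=\int f_\theta^2/f_0-1=\infty$ for every $\theta\neq0$, because
the integrand tends to infinity in one tail. Hence, under the null,
$T_n=\infty$ with probability tending to one.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
By (C4) and dominated convergence,
$L_n(\theta)=\int(m_\theta-m_{\theta_0})\,dG_n$ has gradient $-\Psi_n$ and
a continuous Hessian with
\begin{equation}\label{eq:hess}
\|\nabla^2L_n(\theta)-J\|\le o_P(1)+|\theta-\theta_0|\,EM
\quad\text{uniformly on }N.
\end{equation}
The statements below hold with probability tending to one.

\emph{Existence.} By \eqref{eq:hess}, on a small fixed closed ball about
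$\theta_0$ the eigenvalues of $\nabla^2L_n$ exceed a constant $2c>0$. Let
$\theta$ minimize $L_n$ over this ball, or over its intersection with
$\Theta_0$. In either case
\[
0\ge L_n(\theta)\ge-|\Psi_n(\theta_0)|\,|\theta-\theta_0|+c|\theta-\theta_0|^2,
\]
so $|\theta-\theta_0|\le|\Psi_n(\theta_0)|/c=o_P(1)$. Both minimizers are
thus interior to the ball, and they satisfy \eqref{eq:est} by the
multiplier rule.

\emph{Linearization.} Take any consistent roots. Let $J_1$ and $J_2$ be the
averages of $\nabla^2L_n$ over the segments $[\theta_0,\thh]$ and
$[\tht,\thh]$, and let $H_1$ be the average of $H(\cdot)$ over
$[\theta_0,\tht]$. By \eqref{eq:est} and $h(\theta_0)=0$,
\[
J_1(\thh-\theta_0)=\Psi_n(\theta_0),\qquad
J_2(\thh-\tht)=H(\tht)\kappa,\qquad
H_1^T(\tht-\theta_0)=0 .
\]
Here $J_1,J_2\to J$ in probability by \eqref{eq:hess}, and
$H_1,H(\tht)\to H$ by continuity. The first identity is the first claim.
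The second says that $\thh-\tht=K\kappa$, where
$K=J_2^{-1}H(\tht)\to J^{-1}H$. The third then gives
$H_1^TK\kappa=H_1^T(\thh-\theta_0)$. Since $H_1^TK$ tends to the invertible
matrix $H^TJ^{-1}H$,
\[
\thh-\tht=K(H_1^TK)^{-1}H_1^T(\thh-\theta_0)
=\{\Pi+o_P(1)\}(\thh-\theta_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Take independent variables $Y_i\sim F_{\theta_0}$ and
$\xi_i\sim\mathrm{Bernoulli}(\epsilon/\sqrt n)$, $1\le i\le n$. Put $X_i=y$
if $\xi_i=1$ and $X_i=Y_i$ otherwise, and let $G_n$ be the empirical
distribution of the $X_i$. If $\varphi$ is any of $\psi$, $\nabla\psi$,
$M$, then
\[
\varphi(X_i)-\varphi(Y_i)=\xi_i\{\varphi(y)-\varphi(Y_i)\}
\]
has $L^1$ norm $O(n^{-1/2})$. So \eqref{eq:hyp} follows from
\eqref{eq:moments} and the law of large numbers for the $Y_i$. For
$\varphi=\psi$, the sum of these differences divided by $\sqrt n$ has mean
$\epsilon\psi(y)$ and variance $O(n^{-1/2})$. Hence
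\[
R_n:=\sqrt n\,\Psi_n(\theta_0)
=\frac1{\sqrt n}\sum_{i=1}^n\psi(Y_i)+\epsilon\psi(y)+o_P(1).
\]

The $X_i$ become a sample from $F^P_{n,\epsilon,y}$ when the law of the
$Y_i$ is changed to $F_{\theta_n}$. By (C1) this multiplies the joint law
of the $Y_i$ and $\xi_i$ by $e^{\Lambda_n}$, where
\[
\Lambda_n=\sum_{i=1}^n\log\frac{f_{\theta_n}(Y_i)}{f_{\theta_0}(Y_i)}
=\frac1{\sqrt n}\sum_{i=1}^n\Delta^Tu(Y_i)
-\frac12\Delta^T\mathcal I\Delta+o_P(1)
\]
under the original law, by Taylor's formula, (C2) and (C4). Under that law,
the central limit theorem and \eqref{eq:moments} give
$(R_n,\Lambda_n)\tod(R,\Lambda)$, a normal vector with
$R\sim N_p(\epsilon\psi(y),V)$, $\mathrm{Cov}(R,\Lambda)=J\Delta$ and
$Ee^\Lambda=1$.

Since also $Ee^{\Lambda_n}=1$, the nonnegative variables $e^{\Lambda_n}$
are uniformly integrable. Therefore events whose probability tends to zero
keep this property after the change of law, which preserves
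\eqref{eq:hyp}. Moreover $E\{g(R_n)e^{\Lambda_n}\}\to E\{g(R)e^\Lambda\}$
for every bounded continuous $g$. The resulting limit law of $R_n$ is the
stated one, because
\[
Ee^{a^TR+\Lambda}=\exp\big\{a^T(J\Delta+\epsilon\psi(y))+\tfrac12a^TVa\big\},
\qquad a\in\mathbb R^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:null} and \ref{thm:main}]
(i) By the two lemmas and \eqref{eq:D}, consistent roots exist, both are
within $O_P(n^{-1/2})$ of $\theta_0$, and
\[
W_n:=\sqrt n(\thh-\tht)\tod W\sim N_p(\Delta^*,\St).
\]
The function $s$ is nonnegative and vanishes on the diagonal. So at
$(\theta_0,\theta_0)$ its gradient is zero, and its Hessian form $q$ is
positive semidefinite with $q(b,b)=0$ for all $b\in\mathbb R^p$. Each
$(b,b)$ then lies in the kernel of $q$, so that $q(a,b)=q(a-b,0)$. By (S),
\[
2s(\theta_0+a,\theta_0+b)=(a-b)^TA_\gamma(a-b)+o(|a|^2+|b|^2).
\]
Hence $T_n=W_n^TA_\gamma W_n+o_P(1)\tod W^TA_\gamma W$.

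Since $J$, $V$ and $A_\gamma$ are positive definite and $\Pi$ has rank $r$,
the matrices $\St^{1/2}A_\gamma\St^{1/2}$ and
$(\Pi J^{-1}V)^TA_\gamma(\Pi J^{-1}V)$ are positive semidefinite of rank
$r$. The first has the same eigenvalues as $A_\gamma\St$, and the second is
the matrix whose rank appears in Theorem \ref{thm:null}. Also $\St$ has the
same range as $\Pi$, and this range contains $\Delta^*$. We may therefore
write $W=\St^{1/2}(Z+\St^{-1/2}\Delta^*)$ with $Z$ standard normal in
$\mathbb R^p$. With $Z_i=e_i^TZ$ this gives
\[
T:=W^TA_\gamma W=\sum_{i=1}^r\zeta_i(Z_i+w_i)^2 .
\]
This proves (i), and $\Delta=0$, $\epsilon=0$ gives Theorem \ref{thm:null}.

(ii) The law of $T$ is continuous, so $P(T_n>t_\alpha)\to P(T>t_\alpha)$.
For $t\ge0$ put $z=(1+2t)^{-1}$ and $b_i=1-(1-a_i)z>0$. Completing the
square on each side shows that both sides of
\[
E\,e^{-t(Z_i+w_i)^2/a_i}
=(a_iz)^{1/2}e^{-w_i^2/2}\,E\,e^{z(\sqrt{1-a_i}\,Z_i+\sqrt{a_i}\,w_i)^2/2}
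\]
equal $(a_iz/b_i)^{1/2}\exp\{-(1-z)w_i^2/(2b_i)\}$. Multiply over $i$ and
expand $e^{zQ}$ in its series of nonnegative terms. This gives
\[
E\,e^{-tT/\zeta_{(1)}}=\sum_{v=0}^\infty C_v(\Delta^*)\,(1+2t)^{-(r+2v)/2}.
\]
At $t=0$ we see that the weights $C_v(\Delta^*)\ge0$ sum to one. By
uniqueness of Laplace transforms, the law of $T/\zeta_{(1)}$ is the mixture
of the $\chi^2_{r+2v}$ laws with these weights, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pif}]
Each $C_v$ is an even entire function of $(w_1,\dots,w_r)$. For complex
$w_i$ with $|w_i|\le k$ we have $|C_v|\le e^{rk^2/2}E(Q_k^v)/v!$, where
$Q_k=\frac12\sum_i(\sqrt{1-a_i}\,|Z_i|+k)^2$. As every $a_i$ is positive,
$Ee^{Q_k}<\infty$. The series in (ii) thus converges locally uniformly on
$\mathbb C^r$ and can be differentiated term by term. Evenness gives
$\nabla C_v(0)=0$.
\end{proof}

\section*{References}
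\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Aitchison, J. and Silvey, S. D. (1958).
Maximum-likelihood estimation of parameters subject to restraints.
\emph{Annals of Mathematical Statistics} 29, 813--828.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and
efficient estimation by minimising a density power divergence.
\emph{Biometrika} 85, 549--559.

Basu, A., Mandal, A., Martin, N. and Pardo, L. (2018). Testing composite
hypothesis based on the density power divergence. \emph{Sankhya B} 80,
222--262. arXiv:1403.0330.

Basu, A., Shioya, H. and Park, C. (2011). \emph{Statistical Inference: The
Minimum Distance Approach}. Chapman \& Hall/CRC.

Ghosh, A. and Basu, A. (2016). Testing composite null hypotheses based on
$S$-divergences. \emph{Statistics and Probability Letters} 114, 38--47.
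arXiv:1504.04100.

Ghosh, A. and Basu, A. (2018). Power and level robustness of a composite
hypothesis testing under independent non-homogeneous data.
arXiv:1810.00552.

Ghosh, A., Basu, A. and Pardo, L. (2015). On the robustness of a divergence
based test of simple statistical hypotheses. \emph{Journal of Statistical
Planning and Inference} 161, 91--108. arXiv:1404.5126.

Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in
general parametric models. \emph{Journal of the American Statistical
Association} 89, 897--904.

Huber, P. J. (1964). Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics} 35, 73--101.

Kotz, S., Johnson, N. L. and Boyd, D. W. (1967). Series representations of
distributions of quadratic forms in normal variables. II. Non-central case.
\emph{Annals of Mathematical Statistics} 38, 838--848.

Lehmann, E. L. (1983). \emph{Theory of Point Estimation}. Wiley.

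Newey, W. K. and McFadden, D. (1994). Large sample estimation and
hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4,
2111--2245. Elsevier.

Ruben, H. (1962). Probability content of regions under spherical normal
distributions, IV. \emph{Annals of Mathematical Statistics} 33, 542--570.

Ruckdeschel, P. (2010). Higher order expansion for the MSE of M-estimators
on shrinking neighborhoods. arXiv:1006.0037.

Toma, A. and Broniatowski, M. (2011). Dual divergence estimators and tests:
robustness results. \emph{Journal of Multivariate Analysis} 102, 20--36.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\par
\endgroup

\end{document}
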